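# When Experimentation Stops and What Divisibility Is Worth in a Discrete-Time Bandit Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent divides each period between a safe arm and a risky arm whose quality has a prior with bounded support. Effort on the risky arm yields breakthroughs, a Gaussian signal, or both. We assume that a period's expected payoff has the sign of the arm's quality, and that experimentation is informative and initially worthwhile. A bad arm is then explored forever with positive probability if and only if there is no Gaussian signal and effort left over after a breakthrough is costly. With a Gaussian signal, however weak, a bad arm is abandoned almost surely. Yet experiments have no minimum scale: the optimal allocation vanishes like the squared distance to the cutoff. For the purely Gaussian bandit with period length $\Delta\to0$ and discount rate $r$, the cutoff differs from its continuous-time counterpart by asymptotically $\frac{2r}{3}(2\Delta\log\frac1\Delta)^{3/2}$, whatever the bounded prior. The payoff lost to discrete time is of order $(\Delta\log\frac1\Delta)^2$, with an explicit constant, whereas binary plans lose at least order $\Delta$.

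**Keywords:** two-armed bandit; divisible effort; discrete time; smooth pasting; continuity correction.

## 1 Introduction

An experimenter usually commits resources for a whole period before seeing the results, but she can choose how much to commit. The index theory of Gittins and Jones (1974) removes this choice by allowing only all or nothing. The continuous-time models of Bolton and Harris (1999) and Keller, Rady, and Cripps (2005) remove the commitment. Hu and Zou (2024) keep both features in a two-state model whose only news is a breakthrough. They find that binary plans are suboptimal, and that effort fades without ever stopping.

This paper asks what remains of those findings when feedback is noisy. There is reason to expect that nothing does. Small noisy experiments are typically not worth their cost (Radner and Stiglitz 1984; Chade and Schlee 2002), and the one-shot demand for Gaussian information jumps from zero to a positive amount (Keppo, Moscarini, and Smith 2008).

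We study a model that contains the breakthrough and Gaussian bandits. It allows any prior with bounded support, subject to the sign and nontriviality conditions of Section 3. There are three results.

First, a Gaussian signal does not create a minimum scale (Proposition 1). The optimal allocation and the value both vanish quadratically at the abandonment cutoff. Smooth pasting therefore holds in discrete time, at every period length, and no binary plan is optimal.

Second, we give a necessary and sufficient condition for never giving up on a bad arm (Proposition 2). There must be no Gaussian signal, and effort left over after a breakthrough must be costly. Sufficiency is Hu and Zou's argument, extended to general priors. Necessity shows that arbitrarily weak Gaussian feedback overturns their conclusion.

Third, we measure the worth of divisibility in the purely Gaussian bandit (Proposition 3). For all-or-nothing sampling, Chernoff (1965) found that discrete time shifts the stopping boundary by about $0.5826\,\Delta^{1/2}$ in signal units. This correction has been extended to other stopping problems (Lai, Yao, and AitSahlia 2007) and used to approximate Gittins indices (Brezzi and Lai 2002). With divisible effort and a bounded prior, we prove that the shift is asymptotically
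$$\frac{2r}{3}\Big(2\Delta\log\frac1\Delta\Big)^{3/2}.$$
We also find the leading term of the payoff loss and an explicit rule that attains it. As $\Delta\to0$, divisibility recovers all but a vanishing fraction of the gap between the best binary plan and continuous time.

Several ideas have precedents. Our transformation follows Hu and Zou in evaluating plans without tracking posteriors. Quadratic growth and nondegeneracy are the basic estimates of the obstacle problem (Caffarelli 1998). Moscarini and Smith (2001) tie the level of experimentation to the value, in continuous time with convex costs. Steps that shrink near a boundary appear in Monte Carlo methods (Muller 1956) and in multistage testing with a cost per stage (Bartroff 2007). Hörner, Klein, and Rady (2022) study short periods in bandit games with binary actions, and Chen and Li (2023) study regret with divisible resources. We do not cover unbounded priors, such as the normal, or inconclusive Poisson news.

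## 2 The Model

Periods have length $\Delta$, and the discount factor is $\delta=e^{-r\Delta}$ with $r>0$. In period $t$ the agent commits a fraction $a_t\in[0,1]$ of her time to the risky arm. Her *effort* is $h_t=a_t\Delta$, and she is *active* if $h_t>0$. Payoffs are measured relative to the safe arm.

The risky arm has quality $\theta\in[-K,K]$. The prior $\mu$ gives positive probability to good arms ($\theta>0$) and to bad arms ($\theta<0$). Effort produces two kinds of feedback, independent given $\theta$.

- A *breakthrough* arrives at rate $\lambda(\theta)$ per unit of effort, where $\lambda:[-K,K]\to[0,\infty)$ is Lipschitz. It ends the problem at the close of the period.
- A *signal* equals $S=\sigma\theta n+B_n$ after cumulative effort $n$, where $B$ is a standard Brownian motion. The agent sees its path by the end of each period. If $\sigma>0$, rescaling $\theta$ and all payoffs makes $\sigma=1$, so we take $\sigma\in\{0,1\}$.

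Before a breakthrough, a unit of effort has expected net payoff $\theta$, including any expected prize. Effort committed for the rest of the breakthrough period earns $w\in\mathbb R$ per unit. A period's expected payoff in state $\theta$ is thus
$$u(\theta,h)=\int_0^h\big[\theta e^{-\lambda(\theta)x}+w(1-e^{-\lambda(\theta)x})\big]dx=\theta h+O(h^2).$$
The agent maximizes the expectation of $\sum_t\delta^{t-1}u(\theta,h_t)$ up to the end of the problem.

Hu and Zou's model has $\sigma=0$, an effort cost $\ell$, a prize $R$, two states with $\theta=\lambda(\theta)R-\ell$, and $w=-\ell$. If the arm keeps paying after a breakthrough, as in Keller, Rady, and Cripps (2005), then $w>0$. The *purely Gaussian bandit* has $\sigma=1$ and $\lambda\equiv0$.

## 3 The Bandit Problem

Without a breakthrough, the posterior at $(S,n)$ is proportional to
$$\exp\{\sigma\theta S-(\sigma\theta^2/2+\lambda(\theta))n\}\,\mu(d\theta).$$
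Let $m(S,n)$ be its mean. The value satisfies
$$V(S,n)=\max_{h\in[0,\Delta]}\mathbb E\big[u(\theta,h)+\delta\,\mathbf 1_{\{\text{no breakthrough}\}}V(S',n+h)\big],$$
where $S'$ is the signal at the end of the period. By standard discounted dynamic programming, $V$ is bounded and continuous, and an optimal stationary plan exists. Every optimal plan attains the maximum almost surely in each period. We maintain two assumptions.

**Assumption 1** *There is $\gamma>0$ such that $\theta u(\theta,h)\ge\gamma\theta^2h$ and $|u(\theta,h)|\le|\theta|h/\gamma$ for all $\theta\in\operatorname{supp}\mu$ and $h\in[0,\Delta]$.*

Effort is thus profitable on good arms and unprofitable on bad ones. This is automatic when $\lambda\equiv0$. It also holds in Hu and Zou's model under their Assumption 2.

**Assumption 2** *$V(0,0)>0$. If $\sigma=0$, then $\lambda$ is strictly increasing.*

Below, $C$ denotes a large constant that may change from line to line. We write $x\asymp y$ for $y/C\le x\le Cy$. Until Section 6, $\Delta$ is fixed and constants may depend on it.

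## 4 Simplifying the Problem

Let $\sigma=1$. Identify a plan with the function $g(\theta)$ giving its expected payoff in each state. Call any positive multiple $\nu$ of a posterior a *belief*, and write $|\nu|$ for its mass. Define
$$W(\nu)=\max_g\int g\,d\nu,\qquad D_g(\nu)=\int\theta g\,d\nu,\qquad \nu_{s,h}=e^{\theta s-q(\theta)h}\nu,$$
where $q(\theta)=\theta^2/2+\lambda(\theta)-\lambda(0)$. Choose $L$ with $|q(\theta)|\le L|\theta|$. The function $W$ is homogeneous, and equals $V$ at a posterior. The quantity $D_g$ is the slope of a plan's payoff in the signal.

**Lemma 1 (Transformation)** *Every plan has $\theta g(\theta)\ge0$ and $|g|\le C$. With $B\sim N(0,h)$,*
$$W(\nu)=\max_h\Big\{\int u(\theta,h)\,d\nu+\delta e^{-\lambda(0)h}\,\mathbb E\,W(\nu_{B,h})\Big\}.\tag{1}$$
*For $\nu'=\nu_{s,h}$ and $\rho=|s|+Lh$,*
$$\Big|\int g\,d\nu'-\int g\,d\nu\Big|\le\rho e^{K\rho}D_g(\nu'),\tag{2}$$
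$$\int g\,d\nu'-\int g\,d\nu\ \begin{cases}\ge(s-Lh)e^{-K\rho}D_g(\nu)&\text{if }s\ge Lh,\\ \le0&\text{if }s\le-Lh.\end{cases}\tag{3}$$

**Proof.** The first claims follow from Assumption 1. Suppose a plan starts with effort $h$ and continues with $g'_B$ after signal increment $B$. The Gaussian likelihood ratio gives
$$g(\theta)=u(\theta,h)+\delta e^{-\lambda(0)h}\,\mathbb E\big[e^{\theta B-q(\theta)h}g'_B(\theta)\big].\tag{4}$$
Integrating and maximizing yields (1).

Next write $\theta s-q(\theta)h=\theta s'$, where $s'=s'(\theta)$ satisfies $|s'-s|\le Lh$. The difference in (2) and (3) equals
$$\int\theta g\,\frac{e^{\theta s'}-1}{\theta}\,d\nu=\int\theta g\,\frac{1-e^{-\theta s'}}{\theta}\,d\nu'.$$
Each fraction is $s'$ times a factor between $e^{-K\rho}$ and $e^{K\rho}$. Since $\theta g\ge0$, both claims follow. ■

The next lemma says that a plan with a small value must also have a small slope.

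**Lemma 2** *If $g$ is optimal at $\nu$, then*
$$D_g(\nu)^2\le C|\nu|\,W(\nu).\tag{5}$$
*If $|\nu|=1$ and $g'$ is optimal at $\nu'=\nu_{s,h}$, then*
$$\sqrt{W(\nu')}\le\sqrt{W(\nu)}+C\rho e^{C\rho},\qquad D_{g'}(\nu')\le Ce^{C\rho}\big(\sqrt{W(\nu)}+\rho\big).\tag{6}$$

**Proof.** Normalize $|\nu|=1$ and put $D=D_g(\nu)\le C$. Consider a small effort $h$, followed by $g$ if $B\ge\sqrt h$ and by quitting otherwise. By (3) and $\int g\,d\nu\ge0$, this plan earns at least $-Ch+D\sqrt h/C$. Taking $\sqrt h$ to be a small fixed multiple of $D$ proves (5).

By (2) and (5),
$$W(\nu')-W(\nu)\le\rho e^{K\rho}D_{g'}(\nu')\le C\rho e^{C\rho}\sqrt{W(\nu')}.\tag{7}$$
This gives the first part of (6), and (5) then gives the second. ■

## 5 Optimal Allocation Plan

**Proposition 1** *Suppose Assumptions 1–2 hold and $\sigma=1$.*

*(i) There is a finite Lipschitz function $b$ such that an optimal agent is active if and only if $S>b(n)$. Moreover, $m(b(n),n)<0$.*

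*(ii) Put $z=S-b(n)$. For each $\varepsilon>0$ there is $C$ such that, whenever $m\le-\varepsilon$ and $0<V\le1/C$, every optimal effort $h$ satisfies*
$$z^2/C\le h\le Cz^2,\qquad z^2/C\le V\le Cz^2.$$
*In particular, these bounds hold for all sufficiently small $z>0$, uniformly for bounded $n$.*

**Proof.** By (3) and continuity, $\{V>0\}=\{S>b(n)\}$, where $b$ is either $L$-Lipschitz or identically infinite. If $V>0$, zero effort is suboptimal because $\delta<1$. If $V=0$, then (5) gives $D_g=0$, and Assumption 1 forces zero effort.

We prove (ii) next. Let $\nu$ be a posterior with $m\le-\varepsilon$ and small value $v>0$. Let $g$ be optimal, with first effort $h$ and slope $D$. Write $W'$ and $D'$ for the value and slope of its continuation at $\nu_{B,h}$. By (4),
$$D=\int\theta u(\theta,h)\,d\nu+\delta e^{-\lambda(0)h}\,\mathbb ED'.$$
Both terms are nonnegative, and the first is at least $\gamma\varepsilon^2h$. Hence $\mathbb ED'\le CD$ and $h\le CD\le C\sqrt v$.

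For small $v$ we therefore have $\int u\,d\nu\le-\varepsilon h/2$. Equation (1) then implies
$$\mathbb EW'-v\ge(1-\delta)v+\varepsilon h/2.\tag{8}$$
On the other hand, (7) gives $W'-v\le\rho e^{K\rho}D'$ with $\rho=|B|+Lh$. Split the expectation at $|B|=M\sqrt h$, and use (6) on the tail. This yields
$$\mathbb EW'-v\le C_M\sqrt h\,D+\varepsilon_M(v+h),$$
where $\varepsilon_M\to0$ as $M\to\infty$. Fix $M$ large and combine this with (8) and (5):
$$v+h\le C\sqrt h\,D\le C\sqrt{hv}.$$
Consequently,
$$h\asymp v,\qquad D\asymp\sqrt v.\tag{9}$$

Now consider $\omega(s)=W(e^{-\theta s}\nu)$ for $s\in[0,1]$. It is Lipschitz and nonincreasing. At a point of differentiability, $-\omega'$ is the slope of any optimal plan. Increasing $s$ lowers the posterior mean, and the mass stays in $[e^{-K},e^K]$. If $v$ is small enough, (9) thus applies wherever $\omega>0$ and gives $-\omega'\asymp\sqrt\omega$. Integrating shows that $\omega$ reaches zero at $z\asymp\sqrt v<1$. This proves the bounds in (ii).

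For large $S$ we have $m>0$, so $b<\infty$. As $S\to-\infty$, the value tends to zero and $m\to\min\operatorname{supp}\mu<0$. The preceding paragraph then shows that $b>-\infty$.

Finally, suppose $m\ge0$. One period of effort $h$ has payoff at least $-Ch^2$ and slope at least $h/C$. Use effort $h$ once, and repeat it once more if $B\ge\sqrt h$. By (3), this earns at least $-Ch^2+h^{3/2}/C$, which is positive for small $h$. Hence $m<0$ wherever $V=0$. This completes (i), and the last claim of (ii) follows by continuity. ■

The usual argument against small experiments takes the continuation value to be locally smooth. A minimum scale, however, would put a kink in the value at the cutoff. At a kink, an experiment of size $h$ gains order $\sqrt h$ and costs order $h$. Waiting costs nothing where the value is zero, so the kink cannot survive.

**Corollary 1** *Under the assumptions of Proposition 1, for every $\varepsilon>0$, an optimal plan has $0<a_2<\varepsilon$ with positive probability. No plan whose positive allocations are bounded away from zero is optimal.*

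**Proof.** The agent is active in period 1. Given no breakthrough, the resulting signal has positive density everywhere. Apply Proposition 1(ii). ■

**Proposition 2** *Suppose Assumptions 1–2 hold, and fix any optimal plan. The event that $\theta<0$ and the agent is active in infinitely many periods has positive probability if and only if $\sigma=0$ and $w<0$. More precisely:*

*(i) If $\sigma=0$ and $w<0$, she is active in every period until a breakthrough, and total effort is bounded.*

*(ii) If $\sigma=0$ and $w\ge0$, the number of active periods is bounded.*

*(iii) If $\sigma=1$, the event has probability zero.*

**Proof.** Suppose first that $\sigma=0$. The value then depends only on $n$, and we describe the plan by its cumulative efforts $n_t$ along the path without a breakthrough. Put $Z(n)=\int e^{-\lambda n}d\mu$ and $F(n)=\int\theta e^{-\lambda n}d\mu$. The plan earns $\sum_{t\ge0}\delta^tP(n_t,n_{t+1})$, where
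$$P(n,n')=\int_n^{n'}\big[F(x)+w(Z(n)-Z(x))\big]dx.$$
Both $Z$ and $m=F/Z$ are strictly decreasing. The posterior concentrates at $\min\operatorname{supp}\mu<0$ as $n\to\infty$. Let $n^*$ be the first $n\ge0$ at which $m\le0$.

(i) If $w<0$, the value is positive exactly when $n<n^*$. A step from $n<n^*$ to $n'\ge n^*$ has zero continuation value, and
$$\partial P/\partial n'=F(n')+w(Z(n)-Z(n'))<0.$$
A slightly shorter step is therefore better. Hence $n_t<n^*$ for all $t$, and the agent stays active. In every state $\theta$, the probability of no breakthrough is at least $e^{-\lambda(\theta)n^*}>0$.

(ii) Suppose infinitely many periods are active, and let $n_\infty=\lim n_t$. If $n_\infty=\infty$, all sufficiently late active periods have negative payoff, by Assumption 1. The same holds if $n^*<n_\infty<\infty$, because efforts tend to zero. Both cases contradict optimality.

Thus $n_\infty\le n^*$, and all active periods have positive payo. For large $t$, the single step from $n_t$ to $n_\infty$ is feasible. Since $w\ge0$,
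$$P(n_t,n_\infty)\ge\sum_{s\ge t}P(n_s,n_{s+1})>\sum_{s\ge t}\delta^{s-t}P(n_s,n_{s+1}),$$
which again contradicts optimality.

(iii) On the event in question, $V>0$ in every period. We claim that, almost surely there, $V\to0$ and $m$ has a negative limit.

If $n_\infty=\infty$, then $S/n\to\theta$, so the history reveals $\theta$. Martingale convergence gives $m\to\theta<0$, and the posterior probability of a good arm tends to zero. Hence $V\to0$.

If $n_\infty<\infty$, the state converges and $h\to0$. Equations (1) and (6) give $(1-\delta)V\le C\sqrt h$, so $V\to0$. The limit state lies on the cutoff, where $m<0$. This proves the claim.

Thus Proposition 1(ii) eventually applies in every period, for some rational $\varepsilon>0$. By (3), a signal increment below $-z-Lh$ ends experimentation. Since $z\le C\sqrt h$, this has conditional probability bounded away from zero for each fixed $\varepsilon$. Surviving infinitely many such periods has probability zero. ■

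In case (i), the fear of wasted effort makes every step fall short of the cutoff. With a Gaussian signal the steps also shrink, but their standard deviation remains comparable to the remaining distance. Eventually one of them crosses.

## 6 Short Periods

We now take $\sigma=1$ and $\lambda\equiv0$, and let $\Delta\to0$. Constants no longer depend on $\Delta$. Let $t$ denote calendar time, with $a_t$ constant within each period. We measure payoffs by $\mathbb E\int_0^\infty e^{-rt}a_t\theta\,dt$. This multiplies the earlier objective by $(1-\delta)/(r\Delta)$ and leaves optimal plans unchanged. Write $V_\Delta$ and $b_\Delta$ for the value and the cutoff.

The state $X=(S,n)$ obeys $dn=a\,dt$ and $dS=am\,dt+\sqrt a\,d\hat B$, where $\hat B$ is the innovation Brownian motion. The mean $m$ is bounded and Lipschitz, and $\partial_Sm$ is the posterior variance. The continuous-time benchmark is the stopping problem
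$$V_0(X)=\sup_T\mathbb E\int_0^Te^{-rt}m(X_t)\,dt\qquad(a\equiv1).$$
Put $\mathcal L=\partial_n+m\partial_S+\frac12\partial_{SS}-r$.

We use two standard facts. Stopping on first entering $\{V_0=0\}$ is optimal, and $V_0$ solves $\mathcal LV_0+m=0$ classically on $\{V_0>0\}$ (Peskir and Shiryaev 2006). Itô's formula holds for functions with locally bounded weak derivatives $\partial_n,\partial_S,\partial_{SS}$ (Krylov 1980, Section 2.10).

**Lemma 3** *There is a finite Lipschitz $b_0$ with $\{V_0>0\}=\{S>b_0(n)\}$. The function $c(n)=-m(b_0(n),n)$ is positive, bounded and Lipschitz. The value $V_0$ is $C^1$, with bounded $\partial_{SS}V_0$. From now on put $z=S-b_0(n)$. Uniformly in $n$, for $z>0$,*
$$V_0=c(n)z^2+O(z^3),\qquad\partial_SV_0=2c(n)z+O(z^2).\tag{10}$$
*For bounded $n$ and $z>0$, $V_0\ge\min(z^2,1)/C$.*

**Proof.** The proofs of (2), (3) and (5) apply to stopping rules as well. They give continuity, the form of the continuation region, and $D^2\le CV_0$. In that region, the envelope theorem gives
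$$\partial_SV_0=D-mV_0,\qquad|\partial_nV_0|\le C(D+V_0).$$
Hence $\sqrt{V_0}$ is Lipschitz, and the differential equation yields
$$\partial_{SS}V_0=-2m+O(D+V_0)=-2m+O(\sqrt{V_0}).\tag{11}$$
We have $b_0<\infty$ because $m>0$ for large $S$. If $b_0=-\infty$, then (11) bounds $\partial_{SS}V_0$ below by a positive constant on a left half-line. This contradicts boundedness of $V_0$. Integrating (11) from the cutoff now gives (10), and $c\ge0$.

If $c(n)=0$, then $D+V_0=O(z^2)$. Equation (11) becomes $\partial_{SS}V_0=-2z\,\partial_Sm+O(z^2)<0$, which would make $V_0$ negative. So $c>0$. The last claim follows from (10), continuity, and $V_0\ge m/r$. ■

Let $\tau$ be the first time at which $z\le0$. Define
$$H(X)=\mathbb E\big[e^{-r\tau}c(n_\tau)\mathbf 1_{\{\tau<\infty\}}\big]>0\qquad(a\equiv1).$$
This is the expected discounted flow cost at the moment of abandonment. Also put
$$\Lambda=\log(1/\Delta),\qquad Y=\sqrt{2\Delta\Lambda}.$$
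The *tapering rule* chooses $a=\min\{1,z^2/Y^2\}$ at the start of each period. It quits at the end of the period containing $\tau$.

**Proposition 3** *Consider the purely Gaussian bandit with any bounded prior that gives positive probability to both signs of $\theta$. As $\Delta\to0$:*

*(i) For every fixed $n$,*
$$b_\Delta(n)-b_0(n)\sim\frac{2r}{3}\Big(2\Delta\log\frac1\Delta\Big)^{3/2}.$$

*(ii) At every fixed state with $z>0$,*
$$V_0-V_\Delta\sim2rH\Big(\Delta\log\frac1\Delta\Big)^2,$$
*and the tapering rule attains this loss asymptotically.*

*(iii) At such a state, every plan with allocations in $\{0,1\}$ earns at most $V_0-\Delta/C$.*

**Proof.** *Step 1: the loss.* By Itô's formula, any plan's shortfall from $V_0$ equals
$$\text{Loss}=\mathbb E\int_0^\infty e^{-rt}\big[r(1-a)V_0-am\mathbf 1_{\{z\le0\}}\big]dt.\tag{12}$$
The first term is the cost of delay, and the second is the cost of working below the cutoff. Both are nonnegative, since $-m\ge c(n)$ when $z\le0$.

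*Step 2: one period.* Let $\kappa(x)=(1-x^2)_+$ for $x\ge0$, and $\kappa(x)=1$ for $x<0$. Consider a period with effort $h>0$ and a process $y=S-\beta(n)$ starting at $y_0$. The Lipschitz constant of $\beta$ is assumed bounded independently of $\Delta$. As a function of effort, $y$ is a Brownian motion plus a bounded drift. In particular,
$$\mathbb P(y\text{ moves by }2Y\text{ during the period})=O(\Delta^4).\tag{13}$$

Fix $\eta\in(0,1)$. Call the period *slow* if $y_0>0$ and $h\le(1+\eta)\Delta y_0^2/Y^2$, and *fast* otherwise. The following estimates are uniform in the state and in $h$.

In a slow period, $y_0^2/h\ge\Lambda$. Hence $\sup_t|y_t/y_0-1|\to0$ in every $L^p$. The definition also gives
$$(\Delta-h)y_0^2\ge hY^2\big(\kappa(y_0/Y)-\eta\big).\tag{14}$$

In a fast period, for some $\eta'=\eta'(\eta)>0$ and all small $\Delta$,
$$\mathbb E\int_0^\Delta a\mathbf 1_{\{y\le0\}}dt\ge h\Delta^{1-\eta'}.\tag{15}$$
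This is immediate if $y_0\le0$. Otherwise, consider effort levels $s$ between $h(1+\eta/2)/(1+\eta)$ and $h$. There $y_0^2/(2s)\le\Lambda/(1+\eta/2)$, so the probability that $y\le0$ is at least $\Delta^{1/(1+\eta/2)+o(1)}$. Integrating over these $s$ proves (15).

Finally, the tapered effort $h=\Delta\min\{1,y_0^2/Y^2\}$ makes the period slow. For $0<y_0\le3Y$ it satisfies
$$(\Delta-h)y_0^2=hY^2\kappa(y_0/Y),\qquad\mathbb P(y\text{ hits }0)\le Ce^{-y_0^2/2h}\le C\Delta.\tag{16}$$

*Step 3: an equivalent running cost.* Define
$$k=rc(n)Y^2\kappa(z/Y),\qquad J=\mathbf 1_{\{z\le4Y\}},\qquad\mathcal Gf=\mathbb E\int_0^\tau e^{-rt}f(X_t)\,dt\quad(a\equiv1),$$
and let $\Psi=\mathcal Gk$. Apply Itô's formula to $1-e^{-Cz}$ with $C$ large. Apply it also to the function that equals $16Yz-2z^2$ on $[0,4Y]$ and is constant thereafter. Since $z$ has bounded drift, we obtain
$$\mathcal G1\le Cz,\qquad\mathcal GJ\le CY\min(z,Y),\qquad\Psi\le CY^3\min(z,Y).\tag{17}$$
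In particular, $H-c(n)=\mathcal G(c'-rc)=O(z)$.

Let $\chi(x)=2\int_x^\infty(s-x)\kappa(s)\,ds$. Then $\chi''=2\kappa$, $\chi(0)=\frac12$ and $\chi'(0)=-\frac43$. Moreover,
$$\mathcal L\big[c(n)\chi(z/Y)\big]=c(n)\kappa(z/Y)/Y^2+O(J/Y).$$
Itô's formula and (17) give
$$\Psi=rY^4\big[\tfrac12H-c(n)\chi(z/Y)\big]+O\big(Y^4\min(z,Y)\big).\tag{18}$$
At a fixed state with $z>0$, therefore, $\Psi\sim\frac12rY^4H=2rH(\Delta\Lambda)^2$.

The martingale defining $\Psi$ runs in effort time. Time-change it to an arbitrary plan and multiply by the extra discount $e^{-r\int(1-a)dt}$. For any stopping time $T$, integration by parts gives
$$\Psi(X_0)=\mathbb E\Big[\int_0^{\tau\wedge T}e^{-rt}\big(ak+r(1-a)\Psi\big)dt+e^{-rT}\Psi(X_T)\mathbf 1_{\{T<\tau\}}\Big].\tag{19}$$
Similarly, $\mathbb E\int_0^\tau e^{-rt}aJ\,dt\le\mathcal GJ(X_0)$ under every plan.

*Step 4: comparison with the true loss.* Take a period that starts before $\tau$, at distance $z_0>0$. Discounting to its start, put
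$$\mathcal K=\mathbb E\int_0^{\Delta\wedge\tau}e^{-rt}ak\,dt,\qquad\mathcal J=\mathbb E\int_0^{\Delta\wedge\tau}e^{-rt}aJ\,dt.$$
We claim that, for small $\Delta$, every effort satisfies
$$\text{the period's loss}\ \ge\ \mathcal K-C\eta Y^2\mathcal J-h\Delta^3,\tag{20}$$
with $C$ independent of $\eta$. We also claim that the tapered effort satisfies
$$\text{the period's delay loss}+Kh\,\mathbb P(\tau\le\Delta)\ \le\ \mathcal K+o(Y^2)\mathcal J+h\Delta^3.\tag{21}$$

The case $h=0$ is trivial. If $z_0\ge3Y$, both claims follow from (13), because tapering then sets $a=1$.

If $z_0<3Y$ and the period is slow, Step 2 and (10) give
$$\mathcal J=h(1-o(1)),\qquad\mathcal K=rhY^2\big(c\,\kappa(z_0/Y)+o(1)\big).$$
Here $c$ is evaluated at the start of the period. The delay loss is nonnegative and equals $r(\Delta-h)z_0^2(c+o(1))$. Now (14) proves (20). Equation (16) proves (21), since $\Delta=o(Y^2)$.

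Only (20) concerns fast periods. If $c<\eta$, then $\mathcal K\le C\eta Y^2\mathcal J$. If $c\ge\eta$, (15) makes the loss at least $\eta h\Delta^{1-\eta'}/4$, which exceeds $\mathcal K=O(hY^2)$.

*Step 5: proof of (ii).* Use the tapering rule, allowing it also to quit at a stopping time $T$ that falls at the start of a period. Its loss after $\tau$ is at most $K$ times that period's effort. Its loss from quitting at $T<\tau$ is $V_0(X_T)$. Sum (21) over periods and use (17) and (19). With $Q=V_0-\Psi$, the plan earns at least
$$Q(X_0)-\mathbb E\big[e^{-rT}Q(X_T)\mathbf 1_{\{T<\tau\}}\big]-o(Y^3)\min(z,Y)-C\Delta^3.\tag{22}$$
Taking $T=\infty$ bounds its loss by $\Psi(X_0)+o(Y^4)$.

Conversely, take any plan. Summing (20) and using (19),
$$\text{Loss}\ge\Psi(X_0)-\mathbb E\int_0^\tau e^{-rt}r(1-a)\Psi\,dt-C\eta Y^4-C\Delta^3.$$
Fix a horizon $N$, and split the integral into three parts.

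- Times after $N$ contribute at most $Ce^{-rN}Y^4$, by (17).
- Times with $z\le Y^2$ contribute at most $CY^5$.
- At the remaining times, (17) and Lemma 3 give $\Psi\le C_NYV_0$. By (12), they contribute at most $C_NY\cdot\text{Loss}$.

Let $\Delta\to0$, and then $\eta\to0$ and $N\to\infty$. This gives $\text{Loss}\ge\Psi(X_0)-o(Y^4)$ uniformly over plans, which proves (ii).

*Step 6: the upper bound in (i).* Fix $n_0$ and $\varepsilon\in(0,1)$, and put $\zeta=\frac23rY^3$. For $0<z=O(Y^3)$, equations (10) and (18) give
$$Q=c(n)\big[(z-\zeta)^2-\zeta^2\big]+o(Y^6).\tag{23}$$
Start at $n_0$ with $z=(1+\varepsilon)\zeta$. Let $T$ be the first start of a period with $z\le\zeta$.

While $z\le Y$, a tapered period multiplies $z$ by $1+(2\Lambda)^{-1/2}\xi+O(Y)$, where the $\xi$'s are independent standard normals. By Donsker's theorem, $z/\zeta$ after $2\Lambda s$ periods converges as a process to $(1+\varepsilon)e^{B_s-s/2}$. This limit crosses 1 almost surely. By (16), the probability of hitting zero within $O(\Lambda)$ periods vanishes. Hence $\mathbb P(T<\tau)\to1$, while $T\to0$ and $z_T/\zeta\to1$ in probability.

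On $\{T<\tau\}$ we have $|Q(X_T)|\le CY^6$. Also $\Delta^3=o(Y^6)$. So (22) and (23) show that the plan earns at least $c(n_0)\varepsilon^2\zeta^2-o(Y^6)>0$. Thus $b_\Delta(n_0)-b_0(n_0)<(1+\varepsilon)\zeta$ for small $\Delta$.

*Step 7: the lower bound in (i).* We construct an upper bound for $V_\Delta$ that vanishes at $z=(1-\varepsilon)\zeta$. Choose $M$ with $\frac43\varepsilon(M-2)\ge2$, and set $\eta=1/(4M^2)$. Let $\psi(x)=0$ for $x\le0$, and
$$\psi(x)=2\int_0^x(x-s)\big(\kappa(s)-2\eta\big)ds\qquad(x>0).$$
For $x\ge1$ this equals $\frac43x-\frac12-2\eta x^2$. We have $\psi\ge0$ on $[0,M]$, and
$$\psi(x)-\tfrac43(1-\varepsilon)x\ge1\quad\text{on }[M-2,M].\tag{24}$$

For $n\in[n_0,n_0+2]$, put $d(n)=(1-\varepsilon)\zeta(1+n_0-n)$ and $y=z-d(n)$. Define
$$I(S,n)=V_0(S-d(n),n)+rc(n)Y^4\psi(y/Y).$$
On this range of $n$, the function $c$ is bounded away from zero. By (10) and (24), $I\ge V_0$ when $(M-2)Y\le y\le MY$. Also $I\ge V_0$ when $n\ge n_0+1$ and $y\le MY$, because then $d\le0$.

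Let $\tilde V=\min(I,V_0)$ on $\{n\le n_0+2,\ y\le MY\}$, and $\tilde V=V_0$ at the other states with $n\ge n_0$. We show that one period's payoff plus the discounted expectation of $\tilde V$ never exceeds the current $\tilde V$.

Where $\tilde V=V_0$, this follows from $\tilde V\le V_0$ and Step 1. It is also clear for $h=0$. Otherwise, the period starts with $n<n_0+1$ and $y_0<(M-2)Y$. Let $T$ be the earlier of the period's end and the first time at which $y=MY$. In the latter case, the remaining expected payoff, including the terminal $\tilde V$, is at most $V_0(X_T)\le I(X_T)$. By Itô's formula, it is therefore enough to prove
$$\mathbb E\int_0^Te^{-rt}a(\mathcal LI+m)\,dt\ \le\ \mathbb E\int_0^Te^{-rt}r(1-a)I\,dt.\tag{25}$$

Since $d$ and $d'$ are $O(Y^3)$, direct differentiation gives
$$\mathcal LI+m=rcY^2\big(\kappa(y/Y)-2\eta\big)+O(Y^3)\qquad(0<y<MY).$$
For $y<0$ we have $\mathcal LI+m=m\le-c/2$.

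In a slow period, the left side of (25) is thus at most
$$rchY^2\big(\kappa(y_0/Y)-2\eta+o(1)\big).$$
Since $I\ge(c-o(1))y_+^2$, inequality (14) makes the right side at least
$$rchY^2\big(\kappa(y_0/Y)-\eta-o(1)\big).$$
In a fast period, (13) and (15) bound the left side by $ChY^2-\frac c4h(\Delta^{1-\eta'}-C\Delta^4)<0$, while the right side is nonnegative. So (25) holds for small $\Delta$.

Iterating over periods gives $V_\Delta\le\tilde V$. At $n=n_0$, the function $\tilde V$ vanishes for $z\le(1-\varepsilon)\zeta$. Together with Step 6, this proves (i).

*Step 8: proof of (iii).* There is a stationary optimal binary plan, and it works without pause until it quits. Extend the full-speed signal path beyond the quitting time.

With probability bounded away from zero, this path reaches $z=2\sqrt\Delta$ before time 1 and then stays in $[\sqrt\Delta,3\sqrt\Delta]$ until the next period begins. Consider this event. If the plan has quit by then, it quit at $z\ge\sqrt\Delta$ and lost at least $\Delta/C$, by Lemma 3. Otherwise, it spends expected time at least $\Delta/C$ below the cutoff in the next period. Equation (12) again gives a loss of at least $\Delta/C$. ■

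A binary plan must either quit short of the cutoff or risk overshooting it, and either error costs order $\Delta$. Divisibility lets the agent slow down instead, which is cheap because the value being postponed is nearly zero. Under the tapering rule she keeps the cutoff $\sqrt{2\log(1/\Delta)}$ standard deviations away. The remaining cost is almost entirely delay. Because that cost and the value near the cutoff are both proportional to $c(n)$, the prior cancels from the correction in part (i).
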